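\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Free convolutions of nowhere analytic measures: unique factorization for gapless factors, and four exceptional primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

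\begin{document}
\maketitle

\begin{abstract}
The limiting spectrum of a sum of independently Haar-rotated matrices is the free convolution of the limiting spectra of the summands. We study what it determines when neither the summands nor their number is known. Call a probability measure rough if it is not a point mass and is given by a positive real-analytic density on no interval. We compare two decompositions of one law into a freely infinitely divisible part and finitely or countably many rough factors, with no moment assumption. The number of factors is always the same, and the infinitely divisible parts agree up to translation. If the factors of one decomposition are also gapless, for instance if each lives on an interval and has a positive continuous density there, then all the factors agree up to order and translation. The measures which are both rough and gapless form a residual set. For finitely many factors with $d$ atoms each, where $d$ is prime, uniqueness holds for every choice of the factors if and only if $d\notin\{7,11,13,31\}$. This last statement uses a theorem of Fried and Feit which rests on the classification of finite simple groups. We apply these results to a covariance model with an unknown number of Haar-rotated components of rank proportional to the dimension.
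\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification.} Primary 46L54; Secondary 60B20, 30D05, 62H12.
\par\smallskip
\noindent\textbf{Keywords.} Free convolution; Khintchine decomposition; unique factorization; monodromy; Haar random matrices; blind deconvolution.\par}

\tableofcontents

\section{Introduction}

Sakuma and Valeau \cite{SV} study Gaussian samples with covariance $A_p+O_pB_pO_p^*+\sigma^2I_p$, where $A_p$ is a signal, $B_p$ is a batch effect, both have fixed rank, and $O_p$ is a Haar matrix. The purpose of the rotation is to make the two effects separable. At fixed rank, however, the limiting outliers give only the union of the two lists of spikes. The authors leave open how to assign a spike to its component from the sample eigenvalues, and what happens when the ranks grow.

When the ranks are proportional to $p$, and when several batch effects are allowed, separation becomes a factorization problem. One observes a free convolution and wants to recover its factors. In this paper we prove a unique factorization theorem for this operation. It covers any number of factors, finite or countable, taken from an explicit residual class of measures.

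\subsection{The classical arithmetic of free convolution}\label{ss:classical}

A probability measure on $\R$, other than a point mass, is indecomposable if it is not the free convolution of two such measures. Chistyakov and G\"otze \cite{CG} and Williams \cite{W} proved the free analogue of Khintchine's theorem: every law can be written as
\begin{equation}\label{e:dec}
 \rho=\lambda\boxplus\mu_1\boxplus\mu_2\boxplus\cdots,
\end{equation}
with $\lambda$ freely infinitely divisible and the $\mu_i$ indecomposable.

Three known facts suggest that little can be recovered from $\rho$. First, the decomposition is not unique \cite{W}, and even an infinitely divisible law has indecomposable factors unless it is a point mass \cite{CG}. Second, the theorems of Cram\'er and Raikov fail: the semicircle law and the free Poisson law have factors of other types \cite{BV95,BG}. Third, free convolution is strongly smoothing. If neither factor is a point mass, there is no singular continuous part, and the density is analytic wherever it is positive and finite \cite{Bel}.

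\subsection{The decompositions studied in this paper}

\begin{dfn}\label{d:main}
Let $\mu$ be a probability measure on $\R$.
\begin{enumerate}
\item[(a)] $\mu$ is \emph{rough} if it is not a point mass, and there is no nonempty open interval on which $\mu$ is given by a strictly positive real-analytic density.
\item[(b)] $\mu$ is \emph{gapless} if $\int(x-t)^{-2}\mu(dx)=\infty$ for every $t$ in the interior of the convex hull of its support.
\end{enumerate}
A \emph{rough decomposition} of $\rho$ is a representation \eqref{e:dec} in which $\lambda$ is freely infinitely divisible, possibly a point mass, and the \emph{factors} $\mu_i$ are rough. The list of factors may be empty, finite or infinite. In the last case \eqref{e:dec} is a weak limit. Two rough decompositions are \emph{equivalent} if they differ only by the order of the factors and by translations of the terms.
\end{dfn}

Singular measures other than point masses are rough, and so are measures with a nowhere analytic density. Rough measures are indecomposable by \cite{Bel}, so a rough decomposition is a Khintchine decomposition. A measure supported on an interval, with a continuous positive density in its interior, is gapless.

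\subsection{Why the factors can be counted}

Here is the idea, stated informally. Let $F_\mu$ be the reciprocal Cauchy transform of $\mu$, and let $K_\mu$ be its inverse near $\ii\infty$. Free convolution adds the functions $K_\mu(w)-w$. For the symmetric Bernoulli law,
\[
 K_\mu(w)=\tfrac12\bigl(w+\sqrt{w^2+4}\bigr).
\]
Start from $w=\ii y$ with $y$ large, go around $2\ii$, and come back. The imaginary part of $K_\mu$ drops from about $y$ to about $0$. The same drop occurs for every measure and every loop which changes the branch. Continuing $K_\rho$ along a loop should therefore count the factors which that loop disturbs.

The difficulty is that a branch may reach the real axis on the way, and then cannot be continued. This is typical when the factor has a density. Our main technical result, Proposition~\ref{p:death}, says that branches of rough measures in a linear relation can be lost only in groups whose contributions already cancel.

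\subsection{Main results}

Table~\ref{t:sum} collects the results, which are stated formally in Section~\ref{s:main}.

\begin{table}[H]
\caption{The left column is an assumption on one rough decomposition of $\rho$. The right column is a conclusion about all rough decompositions of $\rho$.}\label{t:sum}
\centering\small
\begin{tabular}{@{}p{7.3cm}p{7.3cm}@{}}
\toprule
Factors & Conclusion\\
\midrule
Arbitrary, finitely or countably many & Same number of factors, and same $\lambda$ up to translation\\[1mm]
Gapless, finitely or countably many & All are equivalent\\[1mm]
Finitely many, finitely supported & Same numbers of atoms, and all are equivalent for almost every choice of atoms and weights\\[1mm]
Finitely many, with $d$ atoms each, $d$ prime & All are equivalent if $d\notin\{7,11,13,31\}$. Each of these four values has a counterexample\\
\bottomrule
\end{tabular}
\end{table}

The second row is the central result. Already the first row is false for classical convolution. The exponential law is infinitely divisible, and its binary digits exhibit it as a countable convolution of two-point laws.

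In Section~\ref{ss:app} we apply the table to a covariance model with several Haar-rotated components whose limiting spectra are rough. Over a compact parameter set, the number of components can be estimated consistently from the sample eigenvalues. In the cases of uniqueness, so can the spectrum of each component.

\subsection{Related work}

\textbf{Arithmetic of free convolution.} The closest works are \cite{CG,W}, which prove the existence of \eqref{e:dec}. Criteria for indecomposability are given in \cite{Bel,BW,CG}. These papers do not give conditions for uniqueness.

\textbf{Free deconvolution.} Recovering one factor when the other is known is studied in \cite{ATV,T}. Ying gives numerical methods for a sparse factor under semicircular noise of unknown variance \cite{Y1}, and for several unknown factors in a known one-parameter family \cite{Y2}. Our factorization theorems assume no parametric form.

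\textbf{Methods.} The study of linear relations between branches of inverse polynomials through their monodromy goes back at least to Fried \cite{Fr}, and is central to the polynomial moment problem \cite{PM}. For infinitely many branches we use a covering lemma of B.~H.~Neumann \cite{N}. The counterexamples with $7$, $11$, $13$ and $31$ atoms use inequivalent group actions with equal characters, as in Sunada's construction of isospectral manifolds \cite{Su}. The martingale in Section~\ref{ss:pfinv} is modeled on the one used for Brownian excursions avoiding a hull \cite{Vi}.

\textbf{Our contribution.} We prove a counting identity, \eqref{e:count}, for arbitrary rough measures, whose transforms need not be covering maps. We then show that a minimal relation forces its members to be algebraic functions of one another, and we deduce that a gapless factor occurs in every rough decomposition.

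\subsection{Organization of the paper}

Section~\ref{s:pre} fixes the notation and states the external inputs. Section~\ref{s:main} contains the theorems, an example and the application. The proofs are in Section~\ref{s:prf}, except for that of Proposition~\ref{p:death}, which is in Appendix~\ref{s:app}. Section~\ref{s:disc} discusses the limits of the results.

\section{Notation and preliminaries}\label{s:pre}

\subsection{Transforms}

Let $\HH$ be the open upper half-plane. A \emph{cone} is a set $\{x+\ii y:|x|<\alpha y,\ y>\beta\}$ with $\alpha,\beta>0$. Put $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ and $F_\mu=1/G_\mu$. Then $F_\mu$ maps $\HH$ to itself, and $F_\mu(z)/z\to1$ as $z\to\infty$ in any cone.

\begin{thm}[Bercovici and Voiculescu {\cite[Section 5]{BV}}]\label{t:bv}
On some cone, $F_\mu$ has a holomorphic right inverse $K_\mu$ with $\phi_\mu(w):=K_\mu(w)-w=o(w)$. The function $\phi_\mu$ determines $\mu$, and $\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$, $\phi_{\delta_a}=a$. If $\lambda$ is freely infinitely divisible, then $\phi_\lambda$ extends holomorphically to $\HH$ with $\Im\phi_\lambda\le0$. Finally, $\rho_N\to\rho$ weakly if and only if, on a common cone, $\phi_{\rho_N}\to\phi_\rho$ locally uniformly and $\phi_{\rho_N}(w)=o(w)$ uniformly in $N$.
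\end{thm}

Part (a) of the next lemma is a case of Littlewood's inequality.

\begin{lem}\label{l:F}
Let $F=F_\mu$.
\begin{enumerate}
\item[(a)] $\Im F(z)\ge\Im z$, strictly unless $\mu$ is a point mass. If $z\ne z'$ and $F(z)=F(z')=w$, then $\Im z+\Im z'\le\Im w$.
\item[(b)] For $\delta,M>0$, the set $\{z:\Im z\ge\delta,\ |F(z)|\le M\}$ is compact. In particular, a fibre $F^{-1}(w)$ has finitely many points with $\Im z\ge\delta$.
\item[(c)] If $\mu$ is rough, then $F$ has no holomorphic extension near a real point $t$ with $F(t)\in\HH$.
\end{enumerate}
\end{lem}

\begin{proof}
The Nevanlinna representation $F(z)=z+a+\int\bigl(\frac1{x-z}-\frac x{1+x^2}\bigr)\tau(dx)$ gives $\Im F(z)/\Im z-1=\int|x-z|^{-2}\tau(dx)$. If $F(z)=F(z')=w$, then $\int(x-z)^{-1}(x-z')^{-1}\tau(dx)=-1$. By Cauchy--Schwarz,
\[
 \Im z\,\Im z'\le(\Im w-\Im z)(\Im w-\Im z'),
\]
which proves (a). For (b), dominated convergence gives $G_\mu(z)\to0$ as $z\to\infty$ with $\Im z\ge\delta$. Part (c) follows from Stieltjes inversion.
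\end{proof}

Let $\cR$ be the set of all $F_\mu$ with $\mu$ finitely supported. These are exactly the proper holomorphic self-maps $R$ of $\HH$ with $R(\ii y)/\ii y\to1$. We use the standard properties of finite Blaschke products. If $\mu$ has $d$ atoms, then $F_\mu$ is rational of degree $d$, with $d$ simple poles on $\R\cup\{\infty\}$ and $d-1$ critical points in $\HH$, counted with multiplicity. A \emph{large loop} goes from its base point to a circle in $\HH$ enclosing the critical values in $\HH$, runs once around it, and returns the same way. It permutes the fibre over the base point as a $d$-cycle.

\subsection{Branches and their continuation}

Given countably many functions $F_i=F_{\mu_i}$, let $E\subset\HH$ be the countable set of all their critical values. Unless stated otherwise, a \emph{path} is a continuous map $\gamma:[0,1]\to\HH\setminus E$. Recall that a planar domain minus a countable set is path connected.

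A \emph{branch} of $F_i$ at $w\notin E$ is a germ of an $\HH$-valued holomorphic right inverse of $F_i$. It is determined by its value, which can be any point of $F_i^{-1}(w)$. To continue it along $\gamma$ is to lift $\gamma$ through $F_i$. Lifts are unique, and continuation preserves linear identities between germs. Any two branches of $F_i$ are continuations of each other: join their values in $\HH\setminus F_i^{-1}(E)$ and apply $F_i$.

If the lift $z(t)$ exists on $[0,1]$, the branch \emph{survives}, and $z^\gamma$ denotes the final branch. Otherwise the lift exists on a maximal interval $[0,T)$, and the branch \emph{dies} at time $T$. In that case
\begin{equation}\label{e:die}
 \Im z(t)\longrightarrow0\qquad(t\uparrow T).
\end{equation}
Indeed, if \eqref{e:die} failed, Lemma~\ref{l:F}(b) would give a cluster point in $F_i^{-1}(\gamma(T))$. This point is not critical, so the local inverse there would extend the lift.

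\begin{lem}[Finitely many determinations]\label{l:fin}
Let $E'\subset\HH$ be countable. Suppose that a germ $g$ continues analytically along every path in $\HH\setminus E'$, with values in $\HH$ and with $n<\infty$ determinations $g_1,\dots,g_n$. Then the elementary symmetric functions $s_1,\dots,s_n$ of $b_q=(g_q-\ii)/(g_q+\ii)$ extend holomorphically to $\HH$. Over a compact subset of $\HH$, the values of the $g_q$ stay in a compact subset of $\HH$.
\end{lem}

\begin{proof}
Each $s_j$ has a well-defined germ at every point of $\HH\setminus E'$. These germs agree on overlaps, because a disc minus $E'$ is path connected. So $s_j$ is bounded and holomorphic outside a closed countable set, and such a set is removable. The largest modulus of a root of $b^n-s_1b^{n-1}+\dots+(-1)^ns_n$ is continuous and subharmonic on $\HH$. It is smaller than $1$ off $E'$, hence everywhere by the maximum principle.
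\end{proof}

\subsection{Two algebraic inputs}

\begin{lem}[Neumann \cite{N}]\label{l:neu}
Let a group act on sets $\Omega_1,\dots,\Omega_m$. Let $x_i\in\Omega_i$ have infinite orbits, and let $B_i\subset\Omega_i$ be finite. Then some element of the group sends $x_i$ outside $B_i$ for every $i$.
\end{lem}

This restates the fact that a group is not a finite union of cosets of subgroups of infinite index. Note that infinite orbits remain infinite under a subgroup of finite index.

\begin{thm}[Fried \cite{Fr}, Feit \cite{Fe}; see \cite{CC}]\label{t:ff}
Let $d$ be prime. There exist $P,Q\in\mathbb C[x]$ of degree $d$ such that $P(x)-Q(y)$ is reducible and $Q$ is not of the form $P(ax+b)$ if and only if $d\in\{7,11,13,31\}$.
\end{thm}

Theorem~\ref{t:ff} depends on the classification of finite simple groups. It is used only in parts (iii) and (iv) of Theorem~\ref{t:atoms}.

\section{Main results}\label{s:main}

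\subsection{The two invariants}

\begin{thm}[Number of factors and infinitely divisible part]\label{t:inv}
Any two rough decompositions of a probability measure have the same number of factors in $\{0,1,\dots,\infty\}$. Their infinitely divisible parts are translates of each other.
\end{thm}

In particular, a nonempty finite or countable free convolution of rough measures is never freely infinitely divisible.

\subsection{The unique factorization theorem}

\begin{thm}[Unique factorization]\label{t:uf}
Let $\rho$ be a probability measure on $\R$.
\begin{enumerate}
\item[(i)] If $\mu$ is rough and gapless, then the number of factors which are translates of $\mu$ is finite, and is the same in all rough decompositions of $\rho$.
\item[(ii)] If $\rho$ has a rough decomposition whose factors are all gapless, then every rough decomposition of $\rho$ is equivalent to it.
\end{enumerate}
\end{thm}

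In (i) the other factors need only be rough. In this sense the rough gapless measures are primes.

\begin{rem}[The hypothesis is generic]
For an open interval $J$ with rational endpoints and an integer $M$, consider the sets
\[
 \{\mu:\ \mu\le M\,dx\text{ on }J\},\qquad
 \Bigl\{\mu:\ \int(x-t)^{-2}\mu(dx)\le M\text{ for some }|t|\le M\Bigr\}.
\]
Both are weakly closed, the second by lower semicontinuity and compactness. Both have empty interior, as one sees by mixing in a small atom or a small Gaussian. A measure outside all these sets is rough and gapless. So the rough gapless measures contain a dense $G_\delta$ set of probability measures.
\end{rem}

\subsection{The theorem for finitely supported factors}

A spiked spectrum has gaps, so Theorem~\ref{t:uf} does not apply to it.

\begin{thm}[Finitely supported factors]\label{t:atoms}
Let $\rho=\lambda\boxplus\mu_1\boxplus\dots\boxplus\mu_k$, where $k<\infty$, $\lambda$ is freely infinitely divisible, and the support of $\mu_i$ consists of $d_i\ge2$ points.
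\begin{enumerate}
\item[(i)] In every rough decomposition of $\rho$, the factors are finitely supported, with $d_1,\dots,d_k$ atoms in some order.
\item[(ii)] If no two of the $F_{\mu_i}$ have a common critical value in $\HH$, then all rough decompositions of $\rho$ are equivalent.
\item[(iii)] The same holds if every $d_i$ is a prime different from $7$, $11$, $13$ and $31$.
\item[(iv)] For each $d\in\{7,11,13,31\}$, some law has two inequivalent rough decompositions, each with $d$ factors having $d$ atoms.
\end{enumerate}
\end{thm}

Dilating $\mu_i$ by $t>0$ multiplies the critical values of $F_{\mu_i}$ by $t$. By Fubini's theorem, the condition in (ii) therefore holds for almost every choice of atoms and weights.

\subsection{An example: two triples with the same convolution}

Put $J_v(z)=z-v/z$. The two triples
\[
 \bigl(J_{25},\ J_{16}\circ J_{16},\ J_{16}\circ J_1\bigr),\qquad
 \bigl(J_{16},\ J_{25}\circ(J_4+3),\ J_{25}\circ(J_4-3)\bigr)
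\]
consist of elements of $\cR$, corresponding to measures with $2$, $4$ and $4$ atoms. They are inequivalent, since the two-point measures live on $\{\pm5\}$ and on $\{\pm4\}$.

Let $u=J_{16}^{-1}(w)$ and $v=J_{25}^{-1}(w)$ near infinity. The sums of the three inverses are $u+v+A/2$ and $u+v+B/2$, where
\[
 A=\sqrt{u^2+64}+\sqrt{u^2+4},\qquad B=\sqrt{(v-3)^2+16}+\sqrt{(v+3)^2+16}.
\]
From $u^2=wu+16$ and $v^2=wv+25$, the product of the two roots is $u(2v-w)$ in $A$, and $v(2u-w)$ in $B$. Hence $A^2=4uv+100=B^2$. Both $A$ and $B$ are asymptotic to $2w$, so $A=B$, and the triples have the same free convolution. Thus the word ``gapless'' cannot be deleted from Theorem~\ref{t:uf}.

\subsection{Application: an unknown number of batch effects}\label{ss:app}

Let $O_{p,1},\dots,O_{p,k}$ be independent Haar orthogonal or unitary matrices, with $k$ fixed, and let
\[
 \Sigma_p=\sum_{i=1}^kO_{p,i}A_{p,i}O_{p,i}^*+\sigma^2I_p .
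\]
The $A_{p,i}$ are deterministic, positive semidefinite and of norm at most $L$, and their empirical spectral distributions converge to $\mu_i$. For $k=2$ this is, up to conjugation, the model of \cite{SV} without the restriction on the ranks. Given $\Sigma_p$, we observe $n$ independent centered Gaussian vectors with this covariance. Let $\widehat\rho_p$ be the empirical spectral distribution of their sample covariance matrix.

Write $\theta=(k,\sigma^2,\mu_1,\dots,\mu_k)$ and $\rho_\theta=\delta_{\sigma^2}\boxplus\mu_1\boxplus\dots\boxplus\mu_k$. Let $\Theta$ be a known set of parameters, compact for the discrete topology in $k$ and the weak topology in the $\mu_i$. Assume that, throughout $\Theta$, every $\mu_i$ is rough, is supported in $[0,L]$, and has $0$ in its support. Let $\mathrm{MP}_c(\rho)$ be the Mar\v cenko--Pastur law with population spectrum $\rho$ and ratio $c$, with $\mathrm{MP}_0(\rho)=\rho$. Let $\widehat\theta_p$ be a measurable minimizer, over $\theta'\in\Theta$, of the L\'evy distance between $\mathrm{MP}_{p/n}(\rho_{\theta'})$ and $\widehat\rho_p$.

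\begin{cor}[Consistent separation]\label{c:stat}
Assume $\theta\in\Theta$, $p\to\infty$ and $p/n\to c\in[0,\infty)$. Then $\mathbb P(\widehat k_p=k)\to1$. If the $\mu_i$ are all gapless, or satisfy (ii) or (iii) of Theorem~\ref{t:atoms}, then $\widehat\theta_p\to\theta$ in probability, up to the order of the components.
\end{cor}

The set $\Theta$ can be infinite dimensional. For example, fix a measure $\tau$ on $[0,L]$ of mass less than one, which has a dense set of atoms and dominates a positive multiple of Lebesgue measure. The probability measures $\mu\ge\tau$ on $[0,L]$ form a compact set, and all of them are rough and gapless.

\section{Proofs}\label{s:prf}

The three theorems share one first step, the counting identity of Section~\ref{ss:count}. Theorem~\ref{t:inv} combines it with a martingale argument, Theorem~\ref{t:uf} with an algebraicity result, and Theorem~\ref{t:atoms} with finite group theory.

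\subsection{Reduction to a counting identity}\label{ss:count}

\begin{prop}[Branches die in groups which cancel]\label{p:death}
Let $U\subset\HH$ be a domain and let $\psi$ be holomorphic on $U$. Let $z_1,\dots,z_m$ be branches, at a point $w_0\in U\setminus E$, of the transforms $F_1,\dots,F_m$ of rough measures. Assume $\sum_i\eps_iz_i=\psi$ near $w_0$, with $\eps_i=\pm1$. Suppose that some branch dies along a path in $U$ starting at $w_0$, and let $I$ be the set of those which die first. Then $\sum_{i\in I}\eps_iz_i$ is a real constant.
\end{prop}

The proof is in Appendix~\ref{s:app}. It is the only place where nowhere analyticity is used.

Now fix two rough decompositions of $\rho$, with infinitely divisible parts $\lambda$ and $\lambda'$. List all their factors as one family $(\mu_i)$, with $\eps_i=1$ for the first decomposition and $\eps_i=-1$ for the second. Write $F_i$ and $K_i$ for the transforms.

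Apply Theorem~\ref{t:bv} to the partial convolutions and take differences. This gives a cone $\Gamma$ on which all the $K_i$ are defined, and it shows that $\mu_i\to\delta_0$ if the family is infinite. On $\Gamma$, the harmonic functions $u_i(w)=\Im(w-K_i(w))$ are positive and satisfy
\begin{equation}\label{e:u}
 \sum_iu_i\le-2\Im\phi_\rho,\qquad \sum_i\eps_iu_i=h,\qquad h:=\Im(\phi_\lambda-\phi_{\lambda'}).
\end{equation}
Since $\phi_\rho(\ii y)=o(y)$, we can fix a base point $w_0=\ii y\in\Gamma\setminus E$ with
\begin{equation}\label{e:base}
 \sum_iu_i(w_0)<y/2 .
\end{equation}
For a loop $\gamma$ at $w_0$, say that $K_i$ is \emph{moved} if it survives and $K_i^\gamma\ne K_i$. Put $\chi_i(\gamma)=1$ if $K_i$ dies or is moved, and $\chi_i(\gamma)=0$ otherwise. Translating $\mu_i$ does not change $\chi_i$.

\begin{lem}[Counting identity]\label{l:count}
\textup{(a)} Let $\gamma$ be a path from a point of $\Gamma$ to a point $w$. Put $Y_i=\Im K_i^\gamma(w)$ if $K_i$ survives, and $Y_i=0$ otherwise. Then $\sum_i\eps_i(\Im w-Y_i)=h(w)$.

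\textup{(b)} Let $\gamma$ be a loop at $w_0$. Then only finitely many $\chi_i(\gamma)$ are nonzero, the germ
\begin{equation}\label{e:rel}
 \sum_{i:\ \chi_i(\gamma)=1}\eps_iK_i-\sum_{i:\ K_i\text{ moved}}\eps_iK_i^\gamma
\end{equation}
is a real constant, and
\begin{equation}\label{e:count}
 \sum_i\eps_i\chi_i(\gamma)=0 .
\end{equation}
\end{lem}

\begin{proof}
\step{Step 1: reduction to finitely many factors.}
Choose a cone $U$ containing $\Gamma$ and $\gamma$. On any cone,
\[
 |zG_{\mu_i}(z)-1|\le\int\frac{|x|}{|z-x|}\,\mu_i(dx)\le C\int\min(1,|x|)\,\mu_i(dx).
\]
If the family is infinite, the right side tends to zero. Applying this on a larger cone and using Rouch\'e's theorem, we find a finite set $S$ such that every $K_i$ with $i\notin S$ extends to an $\HH$-valued right inverse on $U$. These branches neither die nor are moved along $\gamma$.

By Harnack's theorem, $\sum_{i\notin S}u_i$ converges locally uniformly on $U$. Since $U$ is simply connected, \eqref{e:u} shows that $\sum_{i\in S}\eps_iK_i$ extends holomorphically to $U$.

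\step{Step 2: the branches which die.}
Apply Proposition~\ref{p:death}, remove the branches which die first, and repeat. If $D\subset S$ is the set of all branches which die, we obtain that $\sum_{i\in D}\eps_iK_i$ is a real constant. Since $K_i(w)\sim w$, this gives $\sum_{i\in D}\eps_i=0$ and $\sum_{i\in D}\eps_iu_i=0$. Thus $\sum_{i\notin D}\eps_iu_i=h$. Continuing this identity along $\gamma$ proves (a).

\step{Step 3: loops.}
The function $\sum_{i\in S\setminus D}\eps_iK_i$ is single valued on $U$, so a loop does not change it. Together with Step~2, this shows that \eqref{e:rel} is a real constant. Take its imaginary part at $w_0$. If $\chi_i(\gamma)=1$, then $Y_i\le u_i(w_0)$ by Lemma~\ref{l:F}(a), so
\[
 y-2u_i(w_0)\le\Im K_i(w_0)-Y_i\le y .
\]
Hence $y\,|\sum_i\eps_i\chi_i(\gamma)|\le2\sum_iu_i(w_0)<y$. The sum is an integer, so it vanishes.
\end{proof}

\begin{lem}[One loop disturbs any finite set of factors]\label{l:move}
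For every finite set $S$ of indices there is a loop $\gamma$ at $w_0$ with $\chi_i(\gamma)=1$ for all $i\in S$.
\end{lem}

\begin{proof}
Let $S_0$ be the set of $i\in S$ such that $K_i$ dies along some path. For $i\in S_0$, every branch of $F_i$ at $w_0$ dies along some loop, since it can first be continued back to $K_i$. Concatenating such loops, we get a loop $\gamma_0$ along which all $K_i$, $i\in S_0$, die.

For $i\in S\setminus S_0$ no branch ever dies. The loops therefore induce a group of permutations of the fibres $F_i^{-1}(w_0)$, transitive on each. If such a fibre is finite, then $F_i$ is proper by Lemma~\ref{l:fin}. So $F_i\in\cR$, and its degree is at least $2$. A common large loop $c$ moves all these $K_i$.

Now apply Lemma~\ref{l:neu} to the subgroup which acts trivially on the finite fibres. It gives a loop $g$ in this subgroup such that $c$ followed by $g$ also moves every $K_i$ with an infinite fibre. Let $\gamma$ be $\gamma_0$, followed by its reverse, then by $c$ and $g$.
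\end{proof}

\subsection{Proof of Theorem~\ref{t:inv}}\label{ss:pfinv}

\step{Step 1: the number of factors.}
By Lemma~\ref{l:move}, the number of factors of the first decomposition is $\sup_\gamma\sum_{\eps_i=1}\chi_i(\gamma)$, and likewise for the second. These suprema are equal by \eqref{e:count}.

\step{Step 2: a martingale.}
Let $W$ be a planar Brownian motion started at $w_1=x_1+\ii y_1\in\Gamma\setminus E$. Almost surely it avoids $E$. For $M\ge2y_1$, let $T$ be its exit time from the strip $0<\Im w<M$, and let $A=\{\Im W_T=M\}$.

Let $Y_i(t)$ be the imaginary part of the continuation of $K_i$ along $W$, set equal to zero after death. By conformal invariance and \eqref{e:die}, $Y_i$ is a continuous local martingale up to time $T$. It is a martingale, because $0\le Y_i\le\Im W\le M$. Optional stopping gives
\[
 u_i(w_1)=\mathbb E\bigl[(M-Y_i(T))\mathbf 1_A\bigr].
\]
The integrands are nonnegative and $\sum_iu_i(w_1)<\infty$. By Fubini's theorem, \eqref{e:u} and Lemma~\ref{l:count}(a),
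\begin{equation}\label{e:mart}
 h(w_1)=\mathbb E\bigl[h(W_T)\mathbf 1_A\bigr].
\end{equation}

\step{Step 3: the limit $M\to\infty$.}
The function $f=-\Im(\phi_\lambda+\phi_{\lambda'})$ is harmonic on $\HH$, and $|h|\le f$. Harnack's inequality gives $f(x+\ii M)\le C(1+(x-x_1)^2/M^2)f(x_1+\ii M)$. The density of $W_T$ on the upper side of the strip is
\[
 \frac1{2M}\,\frac{\sin(\pi y_1/M)}{\cosh(\pi(x-x_1)/M)+\cos(\pi y_1/M)}
 \le\frac{\pi y_1}{M^2}\,e^{-\pi|x-x_1|/M}.
\]
So \eqref{e:mart} gives $|h(w_1)|\le C'y_1f(x_1+\ii M)/M$, which tends to zero. Thus $h=0$ on $\Gamma$, and $\phi_\lambda-\phi_{\lambda'}$ is a real constant. \qed

\subsection{Proof of Theorem~\ref{t:uf}}

\subsubsection{Minimal relations are algebraic}

A \emph{block} is a nonempty finite family of signed branches at one point whose sum is a real constant, while no proper nonempty subfamily has this property. Every finite family with real constant sum can be partitioned into blocks.

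\begin{prop}\label{p:block}
Let $z_1,\dots,z_m$ be a block of branches of the transforms $F_1,\dots,F_m$ of rough measures. Let $F=F_\mu$ with $\mu$ gapless. If one of the $F_i$ has the form $F\circ R$ with $R\in\cR$, then all of them do.
\end{prop}

\begin{proof}
Assume $F_2=F\circ R$. We prove the claim for $F_1$. Let $w$ be the base point of the block, and consider the germ $g=z_2\circ F_1$ at $z_1(w)$.

\step{Step 1: $g$ has finitely many determinations.}
By Proposition~\ref{p:death} and minimality, along any path the branches all survive or all die at the same time. If $\beta$ is a path in $\HH\setminus F_1^{-1}(E)$ starting at $z_1(w)$, then $z_1$ survives along $F_1\circ\beta$. So all the branches do, and the loops $\beta$ act as a group on their continuations. Let $I$ be the set of $j$ for which $z_j(w)$ has a finite orbit. Then $1\in I$.

Fix $\delta>0$. The subgroup fixing $z_j(w)$ for all $j\in I$ has finite index. By Lemmas~\ref{l:neu} and~\ref{l:F}(b), one of its elements sends every $z_j(w)$, $j\notin I$, to a point of imaginary part less than $\delta$. The relation is preserved, so
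\[
 \Bigl|\sum_{j\in I}\eps_j\Im z_j(w)\Bigr|\le m\delta .
\]
Let $\delta\to0$. The argument applies, with the same $I$, at every nearby base point outside $E$. So $\sum_{j\in I}\eps_jz_j$ is a real constant, and minimality gives $I=\{1,\dots,m\}$. Thus $g$ has finitely many determinations $g_1,\dots,g_n$. By symmetry, the inverse germ $z_1\circ F_2$ also has finitely many.

\step{Step 2: $g$ is algebraic.}
By Lemma~\ref{l:fin} applied to the inverse germ, all $g_q(z)$ leave every compact subset of $\HH$ when $z$ does. Take $s_1,\dots,s_n$ as in that lemma, put $s_0=1$, and view them as bounded holomorphic functions of $\zeta=(z-\ii)/(z+\ii)$.

As $|\zeta|\to1$, all $|b_q|$ tend to $1$. Hence $s_n$ is a finite Blaschke product, and $s_j=s_n\overline{s_{n-j}}$ almost everywhere on the circle. In the Hardy space $H^2$, this makes $s_j$ orthogonal to $\zeta s_nH^2$. The orthogonal complement of that subspace consists of rational functions. So the $s_j$ are rational and $g$ is algebraic.

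\step{Step 3: behavior at infinity.}
The germ $a=R\circ g$ is algebraic and satisfies $F\circ a=F_1$. Consider any of its determinations, obtained by continuation within $\HH$, on $\{z\in\HH:|z|>r\}$ with $r$ large. It takes values in $\HH$, and it is real on the two real half-lines. Its Puiseux expansion begins with $t+cz^{-\kappa}$ or with $cz^\kappa$, where $t\in\R$, $c\ne0$ and $\kappa>0$. Following the argument of $a-t$, or of $a$, along a large half-circle shows that $\kappa=1$. It also shows that $c<0$ in the first case and $c>0$ in the second.

In the first case $a(\ii y)\to t$ nontangentially as $y\to\infty$, and $\Im a(\ii y)\sim|c|/y$. Moreover $|G_\mu(a(\ii y))|=1/|F_1(\ii y)|\sim1/y$. Therefore
\[
 \int\frac{\mu(dx)}{|x-a(\ii y)|^2}=-\frac{\Im G_\mu(a(\ii y))}{\Im a(\ii y)}
\]
stays bounded. Fatou's lemma gives $\int(x-t)^{-2}\mu(dx)<\infty$, and dominated convergence then gives $\int(t-x)^{-1}\mu(dx)=0$. So $\mu$ has mass on both sides of $t$. This is impossible, since $\mu$ is gapless.

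We are thus in the second case, and $F\circ a=F_1$ forces $c=1$. Two different determinations would give two preimages of $F_1(\ii y)\sim\ii y$ under $F$, both of imaginary part asymptotic to $y$. This contradicts Lemma~\ref{l:F}(a). So $a$ is single valued. By Lemma~\ref{l:fin} and Step~2 it is a proper self-map of $\HH$, and hence $a\in\cR$.
\end{proof}

\subsubsection{Proof of the theorem}

For (i) we may assume that $\mu$ is one of the factors. Write $F=F_\mu$ and $K=K_\mu$, and let
\[
 \cC=\{j:\ F_j=F\circ R_j\text{ for some }R_j\in\cR\}.
\]

\step{Step 1: the class $\cC$.}
For $j\in\cC$, Lemma~\ref{l:F}(a) gives $R_j\circ K_j=K$ high on the imaginary axis, hence on $\Gamma$. Therefore $u_j(w_0)\ge\Im(w_0-K(w_0))>0$, and $\cC$ is finite by \eqref{e:base}. The translates of $\mu$ among the factors are exactly the $\mu_j$ with $j\in\cC$ and $\deg R_j=1$. Since $R_j$ is proper, $K_j$ survives along a path if and only if $K$ does, and then $R_j\circ K_j^\gamma=K^\gamma$.

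\step{Step 2: the counting identity holds within $\cC$.}
Partition the terms of \eqref{e:rel} into blocks. By Proposition~\ref{p:block}, the indices of a block are all in $\cC$ or all outside it. So the terms of \eqref{e:rel} with index in $\cC$ have a real constant sum. Step~3 of the proof of Lemma~\ref{l:count} now gives
\begin{equation}\label{e:class}
 \sum_{j\in\cC}\eps_j\chi_j(\gamma)=0\qquad\text{for every loop }\gamma .
\end{equation}

\step{Step 3: two loops.}
Lemma~\ref{l:move} and \eqref{e:class} give $\sum_{j\in\cC}\eps_j=0$. Next let $\beta$ be a large loop for all the $R_j$, based at $K(w_0)$ and avoiding $F^{-1}(E)$. For $\gamma=F\circ\beta$ and $j\in\cC$, we have $\chi_j(\gamma)=1$ exactly when $\deg R_j\ge2$. Applying \eqref{e:class} again and subtracting,
\[
 \sum_{j\in\cC,\ \deg R_j=1}\eps_j=0 .
\]
This proves (i).

\step{Step 4: uniqueness.}
Suppose that all factors of the first decomposition are gapless. By (i), they can be matched injectively with translates in the second. Matched factors cancel in \eqref{e:count}. An unmatched factor would thus have $\chi_j(\gamma)=0$ for every loop, contrary to Lemma~\ref{l:move}. So the matching is a bijection, and Theorem~\ref{t:inv} identifies the infinitely divisible parts. \qed

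\subsection{Proof of Theorem~\ref{t:atoms}}

\subsubsection{A converse to the counting identity}

Consider finitely many $F_i\in\cR$, and take $y$ larger than the moduli of all their critical values. The loops at $w_0=\ii y$ induce a finite group $\cG$, which acts transitively on each fibre $\Omega_i=F_i^{-1}(w_0)$. Let $H_i$ be the stabilizer of $K_i(w_0)$, so that $\chi_i=1-\mathbf 1_{H_i}$.

\begin{lem}\label{l:conv}
If $\sum_i\eps_i\mathbf 1_{H_i}=0$ on $\cG$, then $\sum_i\eps_iK_i$ is a real constant. In particular, if $H_i=H_j$, then $\mu_i$ and $\mu_j$ are translates.
\end{lem}

\begin{proof}
Let $v(w)$ be the maximum of $|\sum_i\eps_i\Im K_i^\gamma(w)|$ over all paths $\gamma$ from $w_0$ to $w$. It is subharmonic off the finite set $E$ and bounded by a multiple of $\Im w$. So it extends subharmonically to $\HH$ and vanishes on $\R$.

Over $|w|\ge y$ all branches are single valued. As $w\to\infty$, the difference $K_i(w)-w$ tends to a real number, and every other branch of $F_i$ tends to a real pole. The hypothesis therefore gives $v(w)\to0$. By the maximum principle, $v=0$.
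\end{proof}

We also use the following fact. A circulant matrix of prime order whose entries are nonnegative integers, not all equal, is invertible. Indeed, its eigenvalues are the values of one integer polynomial at the roots of unity, and the cyclotomic polynomial is irreducible.

\subsubsection{Proof of the theorem}

\begin{proof}[Proof of (i)]
By Theorem~\ref{t:inv}, a second rough decomposition has $k$ factors $\nu_1,\dots,\nu_k$. No branch of any $F_{\mu_i}$ dies. If some $K_{\nu_j}$ died, Proposition~\ref{p:death} would make a nonempty sum of functions $K_{\nu_j}$ constant, although each is asymptotic to $w$. So the loops act as a group on all the fibres.

By \eqref{e:count}, the subgroup of finite index which fixes all $K_{\mu_i}$ also fixes all $K_{\nu_j}$. Hence the fibres of the $F_{\nu_j}$ are finite, and $F_{\nu_j}\in\cR$ by Lemma~\ref{l:fin}. Let $d_j'$ be the degrees and $H_j'$ the stabilizers. Then \eqref{e:count} reads
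\begin{equation}\label{e:grp}
 \sum_{i=1}^k\mathbf 1_{H_i}=\sum_{j=1}^k\mathbf 1_{H_j'} .
\end{equation}
Evaluate this at the powers $c^t$ of a large loop $c$. For every $t\ge1$ we get $\#\{i:d_i\mid t\}=\#\{j:d_j'\mid t\}$. By induction on $t$, the two lists of degrees coincide.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $N_i$ be the normal subgroup of $\cG$ which acts trivially on the fibres of all $F_{\mu_{i'}}$, $i'\ne i$. The group $\cG$ is generated by loops around single points of $E$. By hypothesis each such loop lies in some $N_i$. So $\cG=N_1\cdots N_k$, and $N_i$ is transitive on $\Omega_i$.

By \eqref{e:grp}, an element of $N_i$ lies outside at most one $H_j'$. Thus any two of the subgroups $N_i\cap H_j'$ cover $N_i$. A group is not the union of two proper subgroups, so exactly one of them is proper. Call its index $\pi(i)$. Then $N_i\cap H'_{\pi(i)}=N_i\cap H_i$.

Each $H_j'$ is a proper subgroup of $\cG$, so $\pi$ is onto, hence bijective. Therefore
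\[
 H'_{\pi(i)}\supset(N_i\cap H_i)\prod_{i'\ne i}N_{i'}=H_i .
\]
By \eqref{e:grp} all these inclusions are equalities, and Lemma~\ref{l:conv} concludes.
\end{proof}

\begin{proof}[Proof of (iii)]
By (i), all $2k$ degrees are primes outside $\{7,11,13,31\}$. We return to a single signed family. With $f_i=\mathbf 1_{H_i}-1/d_i$, part (i) and \eqref{e:grp} give $\sum_i\eps_if_i=0$.

\step{Step 1: nonisomorphic fibres are orthogonal.}
Suppose that $\Omega_i$ and $\Omega_j$ are not isomorphic as $\cG$-sets. We claim that $\cG$ is transitive on $\Omega_i\times\Omega_j$. If $d_i\ne d_j$, the powers of $c$ already are.

Let $d_i=d_j=d$. The sets $\HH\setminus E$ and $\mathbb C\setminus E$ have the same fundamental group. By Riemann's existence theorem, $\Omega_i$ is the fibre of a covering of the sphere branched only over $E\cup\{\infty\}$. Its total ramification is $d-1$ over $E$, and it is totally ramified over $\infty$. By the Riemann--Hurwitz formula it is given by a polynomial $P_i$. Define $P_j$ in the same way. The orbits on $\Omega_i\times\Omega_j$ correspond to the irreducible factors of $P_i(x)-P_j(y)$. A relation $P_j(x)=P_i(ax+b)$ would make the fibres isomorphic. So Theorem~\ref{t:ff} proves the claim.

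It follows that $|H_i\cap H_j|=|\cG|/(d_id_j)$, that is, $f_i\perp f_j$ in $\ell^2(\cG)$.

\step{Step 2: one isomorphism class.}
By Step~1, $\sum\eps_if_i=0$ within each isomorphism class of fibres. Evaluating at $c$ shows that $\sum\eps_i=0$, so $\sum\eps_i\mathbf 1_{H_i}=0$ within the class. Identify its fibre with $\mathbb Z/d\mathbb Z$ so that $c$ is the shift. Each $H_i$ is then a point stabilizer $\cG_x$.

The Gram matrix $(|\cG_x\cap\cG_{x'}|)$ of the functions $\mathbf 1_{\cG_x}$ is circulant. If its entries are all equal, all the $\cG_x$ coincide. Otherwise it is invertible, and the $\mathbf 1_{\cG_x}$ are linearly independent. In both cases each subgroup occurs equally often with each sign. Lemma~\ref{l:conv} concludes.
\end{proof}

\begin{proof}[Proof of (iv)]
Take $P,Q$ as in Theorem~\ref{t:ff}, and a disc $D$ containing their critical values. The sets $P^{-1}(D)$ and $Q^{-1}(D)$ are simply connected domains. Composing with Riemann maps gives proper self-maps $F,\widetilde F$ of $\HH$, of degree $d$, with the monodromy of $P$ and $Q$. Their fibres $\Omega,\widetilde\Omega$ are not isomorphic, and $\cG$ is not transitive on $\Omega\times\widetilde\Omega$.

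Label both fibres so that a large loop is the shift. The indicator matrix of one orbit on $\Omega\times\widetilde\Omega$ is then circulant and not constant, so it is invertible. It intertwines the two permutation representations. Hence every element of $\cG$ has as many fixed points in $\Omega$ as in $\widetilde\Omega$.

For each of the $d$ poles $\xi$ of $F$, choose an automorphism $M_\xi$ of $\HH$ with $M_\xi(\infty)=\xi$ and $F\circ M_\xi(z)\sim z$. Then $F\circ M_\xi=F_{\mu_\xi}$ for a measure $\mu_\xi$ with $d$ atoms. Define measures $\nu_\eta$ from $\widetilde F$ in the same way. The points $M_\xi(K_{\mu_\xi}(w_0))$ run through $\Omega$, so $\sum_\xi\mathbf 1_{H_\xi}$ counts the fixed points in $\Omega$. The same holds for $\widetilde\Omega$. By Lemma~\ref{l:conv}, the free convolutions of the $\mu_\xi$ and of the $\nu_\eta$ differ by a translation. No $\mu_\xi$ is a translate of a $\nu_\eta$, since the fibres are not isomorphic.
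\end{proof}

\subsection{Proof of Corollary~\ref{c:stat}}

By asymptotic freeness \cite{Vo,CS}, the spectral distribution of $\Sigma_p$ converges to $\rho_\theta$. Hence $\widehat\rho_p\to\mathrm{MP}_c(\rho_\theta)$ in probability. This follows from \cite{Si} when $c>0$, and from consistency in operator norm when $c=0$.

The $j$-th moment of $\mathrm{MP}_c(\rho)$ is the $j$-th moment of $\rho$ plus a polynomial in $c$ and the lower moments. So $\mathrm{MP}_c$ is injective on compactly supported laws, and $(c,\theta')\mapsto\mathrm{MP}_c(\rho_{\theta'})$ is continuous. By compactness and the minimizing property, the distance from $\widehat\theta_p$ to $\{\theta'\in\Theta:\rho_{\theta'}=\rho_\theta\}$ tends to zero in probability.

By Theorem~\ref{t:inv}, every element of this set has $k$ components. Under the additional hypothesis, Theorem~\ref{t:uf} or~\ref{t:atoms} shows that they are translates of the $\mu_i$. All supports have minimum $0$, so the translations vanish. The mean of $\rho_\theta$ then determines $\sigma^2$. \qed

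\section{Discussion}\label{s:disc}

\subsection{What the results mean for estimation}

In the setting of Corollary~\ref{c:stat}, and in the cases of uniqueness, the sample eigenvalues determine which population eigenvalues belong to the same component. They cannot tell which component is the signal, since their law is unchanged when the components are permuted. One label per component must still come from outside. The test of \cite{SV}, at fixed rank, needs one label per spike.

\subsection{Limits of the results and open questions}

\emph{Analytic factors.} Uniqueness is proved among rough decompositions only. Some restriction on the competing decomposition is necessary, as Section~\ref{ss:classical} shows. Factors with an analytic density on some interval, such as the uniform law, are not covered.

\emph{Rates and ranks.} The proofs use analytic continuation and give no rate in Corollary~\ref{c:stat}. They say nothing about components of rank $o(p)$, whose limiting spectrum is a point mass.

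\emph{Composite numbers of atoms.} Identity \eqref{e:grp} and Lemma~\ref{l:conv} reduce all coincidences between finitely many finitely supported factors to a question on finite groups. We have not classified its solutions when the numbers of atoms are composite.

\appendix
\section{Proof of Proposition~\ref{p:death}}\label{s:app}

If the branches which die have a nonconstant sum, they can die only over the curves where that sum is real. We show that one of the $F_i$ then takes each value finitely often on the relevant component, and that this contradicts roughness. We begin with the second point.

\subsection{A lemma on finite valence}

\begin{lem}\label{l:val}
Let $F$ be the transform of a rough measure. Let $U\subset\HH$ be a bounded domain with a conformal coordinate $\zeta:U\to\{|\zeta|<r_0\}$. Put $w_*=\zeta^{-1}(0)$ and $Z=\{\Im\zeta^q=0\}$, where $q\ge1$. Let $V$ be a component of $F^{-1}(U)$, and let $N(w)$ be the number of solutions of $F(z)=w$ in $V$, counted with multiplicity. Assume that on each sector $W$ of $U\setminus Z$, the function $N$ equals a finite constant $d_W$ outside a countable set. Then $w_*$ has a neighborhood $D$ such that $V\cap F^{-1}(D)$ is relatively compact in $\HH$.
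\end{lem}

\begin{proof}
Call a point of $U$ \emph{good} if it has such a neighborhood, and \emph{bad} otherwise. The bad set is closed in $U$, and $V$ is closed in $F^{-1}(U)$. By Rouch\'e's theorem $N$ is lower semicontinuous, so $N\le d_W$ on the closure of $W$ in $U$. Circles and discs in $U$ refer to the coordinate $\zeta$.

\step{Step 1: a local maximum of $N$ is good.}
Surround the preimages of $w$ by small disjoint closed discs in $V$. They contain exactly $N(w)$ preimages of each nearby point. If $w$ is a local maximum, they contain all of them.

\step{Step 2: a circle of good points encloses only good points.}
Let $D$ be the enclosed disc. The set $V\cap F^{-1}(\partial D)$ is compact, so it lies in a closed disc $B\subset\HH$. It contains the boundary in $\HH$ of the open set $V\cap F^{-1}(D)$. Since $\HH\setminus B$ is connected, this open set either contains $\HH\setminus B$ or is disjoint from it. The first case is excluded because $F(\ii y)\to\infty$. Hence $V\cap F^{-1}(D)\subset B$.

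\step{Step 3: the sectors.}
By Step~1, all but countably many points of a sector $W$ are good. By Step~2, all are. Thus $F:V\cap F^{-1}(W)\to W$ is proper of degree $d_W$. Its domain has finitely many components, and they are simply connected by the argument principle, since $W$ is. On each component, $F$ is conformally equivalent to a finite Blaschke product. So $F|_V$ has finitely many critical values in $W$.

\step{Step 4: reflection.}
Suppose that $w_*$ is bad. By Step~2, every circle centered at $w_*$ contains a bad point, which lies on one of the $2q$ radii of $Z$. Hence the bad set contains an open segment $J$ of one radius.

Choose $w_1\in J$ at which $N|_J$ is maximal. By Step~1, one of the adjacent sectors $W$ has $d_W>N(w_1)$. Surround the preimages of $w_1$ by discs $B_1,B_2,\dots$ as in Step~1. Take a small disc $D$ centered at $w_1$ which misses every $F(\partial B_j)$, satisfies $D\cap Z\subset J$, and is such that the half-disc $D\cap W$ contains no critical value of $F|_V$.

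Over $D\cap W$ there are $d_W$ holomorphic right inverses with values in $V$. Only $N(w_1)$ of them take values in the discs $B_j$. Let $a$ be one of the others. We claim that $\Im a(w)\to0$ as $w\to w'\in J\cap D$. Otherwise Lemma~\ref{l:F}(b) would give a preimage of $w'$ in $V$ outside the interiors of the $B_j$. Then $N(w')>N(w_1)$, contrary to the choice of $w_1$.

By the Schwarz reflection principle, $a$ extends holomorphically to $D$ and is real on $J\cap D$. Choose $w'\in J\cap D$ with $a'(w')\ne0$. The local inverse of $a$ extends $F$ to a neighborhood of the real point $a(w')$, where it takes the value $w'\in\HH$. This contradicts Lemma~\ref{l:F}(c).
\end{proof}

\subsection{Proof of the proposition}

We argue by strong induction on $|I|$, for all data at once. The argument below includes the case $|I|=1$, where the induction hypothesis is empty.

\step{Step 1: localization.}
Let $\gamma$ be the path, $T$ the first time of death, and $w_*=\gamma(T)$. The branches outside $I$ continue holomorphically to a neighborhood of $w_*$. Move the base point along $\gamma$ close to $w_*$, and absorb these branches into $\psi$. We may thus assume that $I=\{1,\dots,m\}$ and that $U$ is a small neighborhood of $w_*$. By \eqref{e:die}, $\psi(w_*)$ is real. It remains to prove that $\psi$ is constant.

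Suppose it is not. Choose $U$ to be a coordinate disc in which $\psi=\psi(w_*)+\zeta^q$. Then the set $Z$ of Lemma~\ref{l:val} is $\{\Im\psi=0\}$. From now on all paths lie in $U\setminus E$.

\step{Step 2: deaths are simultaneous.}
No proper nonempty subfamily has a constant sum. Otherwise the complementary subfamily would have a holomorphic sum on $U$ and would die along $\gamma$. Its sum would be constant by induction, and so would $\psi$.

By the induction hypothesis again, a proper subfamily can never be the set which dies first. So along every path the branches all survive or all die at the same time. By \eqref{e:die}, they can die only at a point of $Z$.

For $w\in U\setminus E$, let $X_w\subset\HH^m$ be the set of tuples of values obtained by continuing $(z_1,\dots,z_m)$ to $w$. Let $\pi_i$ be the $i$-th coordinate, and let $V_i$ be the component of $F_i^{-1}(U)$ containing the initial value of $z_i$. Any path in $V_i\setminus F_i^{-1}(E)$ starting at this value projects to a path along which $z_i$ survives, and then all the branches survive. Therefore
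\begin{equation}\label{e:proj}
 \pi_i(X_w)=V_i\cap F_i^{-1}(w).
\end{equation}

\step{Step 3: finitely many types.}
The \emph{type} of $x\in X_w$ is the set of paths starting at $w$ along which $x$ survives. By Step~2, the type is determined by any one coordinate of $x$. If $w\notin Z$, then every $x\in X_w$ has a coordinate with
\begin{equation}\label{e:big}
 \Im x_i\ge|\Im\psi(w)|/m>0 .
\end{equation}
By Lemma~\ref{l:F}(b), each fibre $F_i^{-1}(w)$ has finitely many such points. So $X_w$ splits into finitely many classes of tuples of equal type.

If two tuples of equal type survive along a path, their continuations again have equal type. Using the reversed path, we see that continuation maps a class bijectively onto a class. It also maps the $i$-th projection of the first class bijectively onto that of the second.

\step{Step 4: one coordinate takes finitely many values.}
Fix $w_1\notin Z\cup E$ with $X_{w_1}\ne\emptyset$, and a class $\mathcal O\subset X_{w_1}$. The loops at $w_1$ which map $\mathcal O$ to itself induce a group of permutations of $\mathcal O$. This group is transitive, because any two tuples are continuations of each other. It also acts transitively on each $\pi_i(\mathcal O)$.

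If all these projections were infinite, Lemma~\ref{l:neu} would give a tuple in $\mathcal O$ with no coordinate satisfying \eqref{e:big}. So $\pi_i(\mathcal O)$ is finite for some $i$, which we now fix. Every class in every $X_w$ is a continuation of $\mathcal O$. By Step~3 and \eqref{e:proj}, the set $V_i\cap F_i^{-1}(w)$ is therefore finite for all $w\in U\setminus(Z\cup E)$.

\step{Step 5: conclusion.}
No tuple dies inside a sector $W$ of $U\setminus Z$. So the cardinality of $V_i\cap F_i^{-1}(w)$ is constant on $W\setminus E$, and Lemma~\ref{l:val} applies to $F_i$ and $V_i$. It shows that the lift of $\gamma$ through $F_i$ stays in a compact subset of $\HH$ as $t\uparrow T$. This contradicts \eqref{e:die}. Hence $\psi$ is constant. \qed

\begin{thebibliography}{99}\small
\bibitem{ATV} O.~Arizmendi, P.~Tarrago and C.~Vargas. Subordination methods for free deconvolution. arXiv:1711.08871.
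\bibitem{Bel} S.~T.~Belinschi. The Lebesgue decomposition of the free additive convolution of two probability distributions. \emph{Probab. Theory Related Fields} 142 (2008), 125--150.
\bibitem{BG} F.~Benaych-Georges. Failure of the Raikov theorem for free random variables. arXiv:math/0406079.
\bibitem{BV} H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42 (1993), 733--773.
\bibitem{BV95} H.~Bercovici and D.~Voiculescu. Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables. \emph{Probab. Theory Related Fields} 103 (1995), 215--222.
\bibitem{BW} H.~Bercovici and J.-C.~Wang. On freely indecomposable measures. arXiv:0710.1295.
\bibitem{CC} P.~Cassou-Nogu\`es and J.-M.~Couveignes. Factorisations explicites de $g(y)-h(z)$. \emph{Acta Arith.} 87 (1999), 291--317.
\bibitem{CG} G.~P.~Chistyakov and F.~G\"otze. The arithmetic of distributions in free probability theory. arXiv:math/0508245.
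\bibitem{CS} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264 (2006), 773--795.
\bibitem{Fe} W.~Feit. Some consequences of the classification of finite simple groups. \emph{Proc. Sympos. Pure Math.} 37 (1980), 175--181.
\bibitem{Fr} M.~Fried. The field of definition of function fields and a problem in the reducibility of polynomials in two variables. \emph{Illinois J. Math.} 17 (1973), 128--146.
\bibitem{N} B.~H.~Neumann. Groups covered by permutable subsets. \emph{J. London Math. Soc.} 29 (1954), 236--248.
\bibitem{PM} F.~Pakovich and M.~Muzychuk. Solution of the polynomial moment problem. \emph{Proc. London Math. Soc.} 99 (2009), 633--657.
\bibitem{SV} N.~Sakuma and J.-L.~Valeau. Fluctuations of sample eigenvalues in a spiked covariance model with Haar-rotated spikes: a transition at $p^2\asymp n$. arXiv:2611.16739.
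\bibitem{Si} J.~W.~Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55 (1995), 331--339.
\bibitem{Su} T.~Sunada. Riemannian coverings and isospectral manifolds. \emph{Ann. of Math.} 121 (1985), 169--186.
\bibitem{T} P.~Tarrago. Spectral deconvolution of unitarily invariant matrix models. arXiv:2006.09356.
\bibitem{Vi} B.~Vir\'ag. Brownian beads. \emph{Probab. Theory Related Fields} 127 (2003), 367--387.
\bibitem{Vo} D.~Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.} 104 (1991), 201--220.
\bibitem{W} J.~D.~Williams. A Khintchine decomposition for free probability. arXiv:1009.4955.
\bibitem{Y1} L.~Ying. Sparse free deconvolution under unknown noise level via eigenmatrix. arXiv:2501.04599.
\bibitem{Y2} L.~Ying. Blind free deconvolution over one-parameter sparse families via eigenmatrix. arXiv:2501.10660.
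\end{thebibliography}
\end{document}
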